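# Approximate Markov Network Structure Discovery Using O(n log n) Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The *accuracy* of a learned Markov network is the probability that it agrees with the domain on a random conditional independence triplet. We ask how many independence tests are needed to reach a given accuracy. Exact recovery of a network on $n$ variables takes $\binom n2$ tests in the worst case. We show that accuracy $1-\varepsilon$ can be reached with $O(\frac n\varepsilon\log\frac1\varepsilon\log n)$ tests, with no restriction on the degrees, density or connectivity of the network, and that $\Omega(\frac n\varepsilon\log(\varepsilon n))$ tests are necessary. For every fixed $\varepsilon\le 1/96$ the answer is therefore $\Theta(n\log n)$. We give two algorithms. REPAIR runs in polynomial time and returns a sparse subgraph of the true network after $O(\frac n\varepsilon\log^2n)$ tests. LANDMARK attains the stronger bound. It builds a predictor of test outcomes in polynomial time and converts it to a network by exhaustive search. Finally, we show that for fixed $\varepsilon$, and without assuming faithfulness or correct tests, $O(n\log n)$ randomly chosen tests suffice to come within $\varepsilon$ of the best accuracy that any Markov network achieves.

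## 1. Introduction

Independence-based algorithms learn the structure of a Markov network by conducting conditional independence tests. Tests are expensive, so much effort has gone into avoiding them. The GSIMN algorithm of Bromberg, Margaritis, and Honavar (2009) does this with the Triangle theorem, which infers the outcomes of some tests from those of others.

Those authors measure the quality of the output in two ways. One is the normalized Hamming distance to the true graph. The other, which they use on real data, is accuracy. To measure it, one draws two variables, a size between $0$ and $n-2$, and a conditioning set of that size, all uniformly, and checks whether the network predicts the outcome of the resulting test. Their algorithms aim at exact recovery, and accuracy is measured only afterwards.

In this paper we make accuracy the objective: *how many tests must be executed in order to predict a $1-\varepsilon$ fraction of all tests?*

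The other objectives need quadratically many tests. Only one test distinguishes the complete graph from the complete graph minus a given edge, so exact recovery takes $\binom n2$ tests. Even normalized Hamming distance $1/4$ takes $\Omega(n^2)$ tests, because a Hamming ball of that radius contains a $2^{-\Omega(n^2)}$ fraction of all graphs. We know of no earlier subquadratic bound for accuracy that holds for all networks.

We show that accuracy is much cheaper. On every network, 99% accuracy can be reached with $O(n\log n)$ tests, and this order is optimal. For general $\varepsilon$, our bounds match up to a factor $O(\log\frac1\varepsilon)$ whenever $\varepsilon\ge n^{-0.99}$.

Section 2 reviews related research, and Section 3 restates accuracy in terms of percolation. Section 4 presents the two algorithms and the results behind them. Section 5 proves the lower bound and treats unfaithful data, and Section 6 lists open questions. Appendices A and B prove the algorithms correct.

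## 2. Related Work

Work on the number of tests has concentrated on exact recovery. Grow-Shrink (Margaritis & Thrun, 2000) and its Markov network versions GSMN\* and GSIMN (Bromberg et al., 2009) examine every pair of variables. Korhonen, Fomin, and Parviainen (2024) relate the number and size of the tests to connectivity and treewidth. Harviainen and Parviainen (2025) use a stronger oracle, which returns all components of an induced subgraph. Harviainen, Parviainen, and Sharma (2026) count the separation statements on which two networks differ, in order to study exact recovery when some answers are wrong. Finding edges by binary search, as we do, is standard in graph reconstruction (Angluin & Chen, 2008).

The closest combinatorial result is due to Goemans and Vondrák (2006). They show that every weighted graph has $O(p^{-1}n\log n)$ edges that contain, with high probability, the minimum spanning forest of the subgraph induced by a random vertex set of density $p$. If the network is *known*, their method yields a subgraph as sparse as the one in our Theorem 1. We borrow two ideas from them: splitting a random set into independent sparser sets, and counting edges by the expected rank of a random subgraph. Our network is unknown, and tests reveal its edges in adaptively chosen batches, which calls for a new counting argument (Theorem 2). Chechik, Emek, Patt-Shamir, and Peleg (2012) give related sparse subgraphs for random edge failures.

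A subgraph with $n\log n$ edges takes about $n\log^2n$ bits to describe, so reaching $O(n\log n)$ tests needs more. We use Friedgut's (1998) argument that a Boolean function of small total influence essentially depends on few variables. Austin (2016) proved a continuous version, which shows that the connection threshold of a pair of vertices is close to a function of boundedly many coordinates. Our Lemma 2 is a constructive form of this fact, with the dependence on $\varepsilon$ that we need. We also use the pivot algorithm for correlation clustering (Ailon, Charikar, & Newman, 2008), stopped early as by García-Soriano, Kutzkov, Bonchi, and Tsourakakis (2020). Section 5.2 uses learning from a finite cover (Benedek & Itai, 1991).

## 3. Notation and Preliminaries

Let $V$ be the set of $n$ variables. Logarithms are in base 2, and all implicit constants are absolute. Until Section 5.2 we make the usual assumptions: the domain is faithful to an undirected graph $G$ on $V$, and an oracle answers tests $(x,y\mid Z)$ correctly.

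For a graph $H$ and a set $S\subseteq V$, we write $x\sim^H_S y$ if $H$ has a path from $x$ to $y$ whose interior vertices all lie in $S$. We denote by $\mathrm{Dep}(x,y,S)$ the test that conditions on $V\setminus(S\cup\{x,y\})$. It returns true, meaning dependent, exactly when $x\sim^G_S y$.

The components of the induced subgraph $H[S]$ are the *$H$-clusters* of $S$. Two members of $S$ are dependent given $V\setminus S$ exactly when they share a $G$-cluster. This transitivity is the case of the Triangle theorem in which the two conditioning sets coincide.

A subset of a set is *$p$-random* if it contains each element independently with probability $p$. Given independent uniform *weights* $w_v\in[0,1]$, the set $S_p=\{v:w_v\le p\}$ is $p$-random. Let $\tau_H(x,y)$ be the least $p$ with $x\sim^H_{S_p}y$, or $1$ if there is none. Running times count operations on random reals at unit cost.

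### 3.1 Accuracy as Percolation

A *random triplet* consists of a uniform pair $x\ne y$, a uniform size in $\{0,\dots,n-2\}$, and a uniform set $Z\subseteq V\setminus\{x,y\}$ of that size. Let $\mathrm{dist}(H,G)$ be the probability that separation in $H$ and in $G$ disagree on a random triplet. This is a metric, and the accuracy of $H$ is $1-\mathrm{dist}(H,G)$.

Since $\int_0^1\binom{n-2}{k}p^k(1-p)^{n-2-k}dp=1/(n-1)$ for every $k$, a random triplet can also be generated as follows. Draw a uniform *level* $p\in[0,1]$, let $S$ consist of $x$, $y$ and a $p$-random subset of the other variables, and put $Z=V\setminus S$.

A *predictor* is a function $f(x,y,p,S)$ that guesses whether $x\sim^G_Sy$. It can be applied to a triplet by drawing $p$ from its conditional distribution given $|Z|$. Its error probability is $\mathrm{err}(f)=\int_0^1\mathrm{err}_p(f)\,dp$, where, for a $p$-random $S\subseteq V$,

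$$\mathrm{err}_p(f)=\frac{\mathbb E\,\#\{(x,y)\in S^2: x\ne y,\ f\text{ is wrong on }(x,y,p,S)\}}{p^2n(n-1)}.\tag{1}$$

Every graph $H$ is a predictor, with $\mathrm{err}(H)=\mathrm{dist}(H,G)$. If $H\subseteq G$, then adding edges of $G$ to $H$ cannot increase $\mathrm{err}_p(H)$.

**Observation 1.** *Given a predictor $f$, let $G'$ be the graph least likely to disagree with $f$. Then $\mathrm{dist}(G',G)\le2\,\mathrm{err}(f)$, and finding $G'$ requires no tests.*

This follows from the triangle inequality, because $G$ itself is a candidate.

Both algorithms take an integer parameter $q$ with $9\le q\le n$, and we write $\delta=1/q$. We will prove that their expected error is $O(\delta)$ and bound their expected cost. To obtain the theorems as stated, take $q=\lceil C/\varepsilon\rceil$ for a large constant $C$, stop the algorithm if it exceeds nine times its bound on expected cost, and apply Markov's inequality. If this $q$ exceeds $n$, learn $G$ exactly with $\binom n2\le nq$ tests.

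## 4. Algorithms and Related Concepts

Both algorithms maintain a known subgraph $H\subseteq G$, initially without edges, and enlarge it when a test shows that it is wrong. We first explain how such a test is turned into edges.

### 4.1 Finding Missing Edges

**Lemma 1.** *Suppose $x,y\in S$ share a $G$-cluster but not an $H$-cluster. There is a procedure $\mathrm{Connect}(x,y,S)$ that finds distinct $H$-clusters $D_0\ni x,D_1,\dots,D_\ell\ni y$, and adds to $H$ one edge of $G$ between each two consecutive ones, using $O(\ell\log n)$ tests.*

*Proof.* Since $H$-clusters are connected, one test decides whether two of them, $D$ and $D'$, are joined in $G$ through a given list of other clusters. Start from the clusters of $x$ and $y$ and the list of all the others. Find by binary search the shortest prefix of the list that joins $D$ to $D'$.

If the prefix is nonempty, let $E$ be its last cluster and $L$ the rest of it. Then $L$ joins $D$ to $E$ and $E$ to $D'$, and we recurse on these two problems. The two resulting paths share no cluster of $L$, because $L$ does not join $D$ to $D'$.

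If the prefix is empty, $G$ has an edge between $D$ and $D'$. Order each of them so that all its prefixes are connected in $H$. One test then decides whether $G$ has an edge between a prefix of $D$ and a prefix of $D'$. Find the shortest prefix of $D$ with an edge to $D'$, and then the shortest prefix of $D'$ with an edge to that prefix. Their last vertices are adjacent.

There are $2\ell-1$ calls, each using $O(\log n)$ tests. $\square$

### 4.2 The REPAIR Algorithm

REPAIR draws a random pair and random weights. It then tests the pair at the last moment at which $H$ still separates it. This one test detects a mistake of $H$ at any level.

> **Algorithm 1.** REPAIR$(H,p_0)$, for $\delta\le p_0<1$.
>
> Repeat $N=\lceil nq\log n\,\log(2/p_0)\rceil$ times:
> 1. Draw a uniform pair $x\ne y$ and fresh weights $w$.
> 2. Set $\tau=\tau_H(x,y)$ and $S=\{v:w_v<\tau\}\cup\{x,y\}$.
> 3. If $\tau>p_0$ and $\mathrm{Dep}(x,y,S)$, call $\mathrm{Connect}(x,y,S)$.

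**Theorem 1.** *Let $0<\varepsilon\le1/2$. For every $G$, REPAIR with $p_0=\delta$ runs in polynomial time, performs $O(\frac n\varepsilon\log^2n)$ tests, and with probability at least $2/3$ returns a subgraph of $G$ with $O(\frac n\varepsilon\log n)$ edges and accuracy at least $1-\varepsilon$.*

The proof is in Appendix A.

**Example 1.** Let $G$ be complete, and let $H$ keep only the edges incident to $k$ chosen variables. Then $H$ errs only when all $k$ are in the conditioning set, which has probability at most $\int_0^1(1-p)^kdp=1/(k+1)$. For fixed $k$, the normalized Hamming distance between $H$ and $G$ tends to $1$.

### 4.3 The Forest Theorem

The cost of both algorithms depends on how many edges they add. Let $\varphi^H_t(u,v)$ be the probability that $u\not\sim^H_Rv$ for a $t$-random set $R$. It is non-increasing in $t$ and in $H$. The union of independent $t$-random and $t'$-random sets has density at most $t+t'$, so

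$$\varphi^H_{t+t'}\le\varphi^H_t\,\varphi^H_{t'}.\tag{2}$$

We call a pair *$t$-tight* if $\varphi^H_t(u,v)\le3/4$. In particular, adjacent pairs are tight. An $H$-cluster $D$ of $S$ is *$t$-broken* if some $u\in D$ and $v\in S\setminus D$ form a $t$-tight pair. By (2), broken clusters are rare at levels well above $t$.

A *round* chooses a set $S$ and adds to $H$ a set of edges inside $S$ that forms a forest once the $H$-clusters of $S$ are contracted. Any sequence of calls to Connect with the same $S$ is a round.

**Theorem 2** (Forest theorem). *Fix $t\in(0,1]$, a sequence of rounds, and any subset of these rounds. The number of edges added in the selected rounds is at most $88n/t$ plus the total number of $t$-broken clusters present at their starts.*

*Proof.* Let $s=t/22$, and for an $s$-random set $R$ define

$$\Phi_s(H)=\mathbb E\big[\,|R|-\text{number of $H$-clusters of }R\,\big].$$

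This quantity lies in $[0,sn]$ and never decreases when edges are added. It therefore suffices to show that a round adding a forest $F$, in the presence of $b$ broken clusters, raises $\Phi_s$ by at least $s^2(|F|-b)/4$.

Root the contracted forest, so that each edge has its own child cluster. For each edge whose child cluster is not broken, let $u$ be its endpoint in that cluster and $z(u)$ its other endpoint. Let $U$ be the set of these vertices $u$. Then $|U|\ge|F|-b$. No pair within $U$ is $t$-tight, and neither is any pair $\{u,z(u)\}$. All paths below are in $H$ as it was before the round.

Call $u\in U$ *crowded* in $R$ if $u\sim_Ru'$ for some other $u'\in U\cap R$. This event does not depend on whether $u\in R$. Let $\Sigma=\sum_{u\in U}\Pr(u\text{ is crowded})$.

**(Few vertices are crowded: $\Sigma\le|U|/4$.)** Draw independently an $s$-random $U'\subseteq U$ and $s$-random sets $W_1,\dots,W_{22}\subseteq V\setminus U$. A *cell* is a pair $(i,K)$, where $K$ is a component of $H[W_i]$. Its *members* are the vertices of $U'$ adjacent to $K$. Let $\Gamma$ be the bipartite graph joining cells to their members. Fix an order on $V$. A *link* is a cell together with two consecutive members, and it is *critical* if deleting the cell from $\Gamma$ separates those two members. We make three estimates.

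- *The expected number of links is at least $11s\Sigma$.* The set $U'\cup W_i$ is $s$-random. Suppose $u\in U'$ is crowded in it, and stop a witnessing path at its first vertex in $U'\setminus\{u\}$. Since $U$ contains no adjacent pair, this shows that $u$ is a member of a cell $(i,K)$ with at least two members. A cell with $r\ge2$ members has $r-1\ge r/2$ links. So each of the 22 indices contributes at least $s\Sigma/2$ links in expectation.

- *At most $2|U'|$ links are critical.* Choose a root in $U'$ for each component of $\Gamma$ that meets $U'$. Suppose deleting a cell separates its member $u$ from the root. Then the cell lies on a fixed shortest path from $u$ to the root, and being adjacent to $u$, it is the second vertex of that path. So each $u$ has at most one such cell, and $u$ is in at most two links of that cell. Every critical link has a member that its cell separates from the root.

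- *Given that a particular link exists, it is critical with probability at least $3/4$.* The existence of the link $(i,K,u,u')$ says that $K\subseteq W_i$, that $u,u'\in U'$, and that certain other vertices are absent from $W_i$ or from $U'$. If the link is not critical, then $u$ and $u'$ are joined through $U'\cup(W_i\setminus K)\cup\bigcup_{j\ne i}W_j$. Under the conditioning, the vertices other than $u,u'$ belong to this set independently, each with probability at most $22s=t$. As $\{u,u'\}$ is not $t$-tight, they are joined with probability less than $1/4$.

Together these give $\frac34\cdot11s\Sigma\le2s|U|$, and hence $\Sigma\le|U|/4$.

**(The potential rises.)** For $u\in U$, consider the event that $u\not\sim_Rz(u)$ and $u$ is not crowded in $R\setminus\{z(u)\}$. Its probability is at least $3/4-\Pr(u\text{ is crowded})$, and it is independent of whether $u$ and $z(u)$ belong to $R$. Call $u$ *useful* if this event occurs and both do belong to $R$. The expected number of useful vertices is at least $s^2(\frac34|U|-\Sigma)\ge s^2|U|/2$.

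The cluster of a useful $u$ contains neither $z(u)$ nor another vertex of $U$. So the useful vertices lie in distinct clusters, and $F$ merges each of these with some other cluster. The number of clusters therefore falls by at least half the number of useful vertices, and $\Phi_s$ rises by at least $s^2|U|/4$. $\square$

### 4.4 Sketches

To save a logarithmic factor, we would like to stop after $O(n)$ edges. The next example shows the obstacle and suggests a remedy.

**Example 2.** Arrange the variables in a chain of layers of size about $\log n$, and join consecutive layers completely. Two distant variables are independent exactly when the conditioning set contains a whole layer between them. Each such event is very rare, so reproducing each edge up to a small constant failure probability is not enough. Yet for large $n$ the outcome is easy to predict: it is almost always dependence if $p>0.51$ and independence if $p<0.49$.

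In general, the outcome for a given pair is nearly determined by the level and by a few influential variables. A *sketch* finds those variables and freezes all the others at one random sample. We divide the levels into *bands* $B_d=(d\delta,(d+1)\delta]$ for $1\le d\le q-2$.

> **Algorithm 2.** SKETCH$(a,b,d)$.
> 1. Set $J=\{a,b\}$. Repeat $q^{8d+8}$ times: order $V\setminus\{a,b\}$ by fresh weights, and find by binary search the shortest prefix through which $G$ joins $a$ to $b$. If it exists and is nonempty, add its last vertex to $J$.
> 2. Draw fresh weights $w'$. For each pair $u,v\in J$, find by binary search the least $\theta_{uv}$ such that $G$ joins $u$ to $v$ through $\{z\notin J:w'_z\le\theta_{uv}\}$. Put $\theta_{uv}=\infty$ if there is none.
> 3. On input $(p,S)$, predict dependence if the graph on $J$ with edges $\{uv:\theta_{uv}\le p\}$ joins $a$ to $b$ through $S\cap J$.

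Let $\mu_{ab}(p)$ be the probability that $a\sim^G_Sb$ for a $p$-random $S$. Let $e_{ab}(p)$ be the probability, over $S$ and the construction of the sketch, that the sketch is wrong.

**Lemma 2.** *SKETCH$(a,b,d)$ performs $O(q^{32d}\log n)$ tests, and*

$$\int_{B_d}e_{ab}(p)\,dp\le4\delta\int_{B_d}\mu_{ab}'(p)\,dp+2\delta^2 .$$

The proof is in Appendix B.2.

### 4.5 The LANDMARK Algorithm

Sketches are too expensive to build for every variable, so LANDMARK builds them only for a sparse random set of *landmarks*. The graph $H$ then has an easier task: it needs only to connect a typical variable to a landmark.

Let $M_d=q^{36d}$, and let $d^*$ be the largest $d\in\{0,\dots,q-2\}$ with $M_d\le n$. Put $p_0=(d^*+1)\delta$ and $t=\delta/\lceil100\log q\rceil$.

> **Algorithm 3.** LANDMARK.
> 1. *Seeded phase.* For $d=1,\dots,d^*$, repeat $T_d=\lceil M_d/(d^2\delta^2t)\rceil$ times:
>    - Draw $p$ uniformly from $B_d$, a $p$-random set $S$, a uniform $y\in V$, and a $(1/M_d)$-random set of *seeds*.
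>    - If $y\in S$, take in turn each seed $x\in S$ outside the current $H$-cluster of $y$. If $\mathrm{Dep}(x,y,S)$, call $\mathrm{Connect}(x,y,S)$.
> 2. *Repair phase.* If $d^*<q-2$, run REPAIR$(H,p_0)$.
> 3. *Sketch phase.* For $d=1,\dots,d^*$:
>    - Give each variable an independent uniform *rank* in $[0,1]$. Those of rank at most $q^{-34d}$ are the landmarks of band $d$.
>    - Draw a *pivot list* of $q^2$ independent uniform variables.
>    - Run SKETCH$(a,b,d)$ once for each pair consisting of a list entry and either a landmark or another entry.

> **Algorithm 4.** The LANDMARK predictor on input $(x,y,p,S)$.
> 1. If $x$ and $y$ share an $H$-cluster of $S$, answer "dependent".
> 2. If $p\notin(\delta,p_0]$, answer "independent". Otherwise use the ranks, list and sketches of the band containing $p$.
> 3. Let $a(x)$ and $a(y)$ be the vertices of least rank in the $H$-clusters of $x$ and $y$. If either is not a landmark, answer "independent".
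> 4. Scan the pivot list. Each entry $r\in S$ that is still unassigned starts a new group. The group consists of $r$ and all unassigned landmarks and entries in $S$ whose sketch with $r$ predicts dependence.
> 5. Answer "dependent" exactly when $a(x)$ and $a(y)$ are in the same group.

**Theorem 3.** *Let $0<\varepsilon\le1/2$. For every $G$, LANDMARK runs in polynomial time, performs $O(\frac n\varepsilon\log\frac1\varepsilon\log n)$ tests, and with probability at least $2/3$ returns a polynomial-time predictor with error at most $\varepsilon/2$. By Observation 1, this predictor yields a Markov network of accuracy at least $1-\varepsilon$ without further tests.*

The proof is in Appendix B.

## 5. Optimality and Unfaithful Data

Both results of this section rest on one counting fact.

**Observation 2.** *Suppose an algorithm performs at most $Q$ tests and, on every network, reaches accuracy $1-\varepsilon$ with probability at least $2/3$. Then any family of graphs at pairwise distance greater than $2\varepsilon$ has at most $\frac32\,2^Q$ members.*

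Indeed, some fixed choice of the random bits succeeds on two thirds of the family. With that choice there are at most $2^Q$ outputs, and each is within $\varepsilon$ of at most one member.

### 5.1 The Lower Bound

**Theorem 4.** *Let $1/n\le\varepsilon\le1/96$. Any algorithm that reaches accuracy $1-\varepsilon$ with probability at least $2/3$ on every connected network performs, in the worst case, at least $\frac{n}{1536\,\varepsilon}\log(16\varepsilon n)-1$ tests.*

*Proof.* Let $h=\lfloor n/2\rfloor$, $D=\lfloor1/(96\varepsilon)\rfloor$ and $g=\lfloor h/D\rfloor$. Then $D\ge1/(192\varepsilon)$ and $g\ge16\varepsilon n\ge16$. Take a clique $K$ on $h$ variables, and mark in it $D$ disjoint groups of size $g$. Join each variable $x\notin K$ to a set $N_x$ consisting of one vertex from each group.

These graphs correspond to words of length $\ell=D(n-h)\ge Dn/2$ over $g$ letters. A Hamming ball of radius $\ell/2$ contains at most $2^\ell g^{\ell/2}\le g^{3\ell/4}$ words. We can therefore greedily choose $g^{\ell/4}$ words, any two of which differ in more than $\ell/2$ positions.

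Let $G,G'$ correspond to two chosen words, and let $r_x=|N_x\setminus N'_x|$, so that $\sum_xr_x>Dn/4$. Fix $x\notin K$ and $y\in K\setminus N'_x$. If $S$ misses $N'_x$ but meets $N_x\setminus N'_x$, then $x$ and $y$ are separated in $G'$ and not in $G$. The probability of this is at least

$$\int_0^1(1-p)^D\big(1-(1-p)^{r_x}\big)dp=\frac{r_x}{(D+1)(D+r_x+1)}\ge\frac{r_x}{6D^2}.$$

There are $h-D\ge(n-1)/4$ choices of $y$, so

$$\mathrm{dist}(G,G')\ge\frac{2}{n(n-1)}\cdot\frac{n-1}{4}\sum_x\frac{r_x}{6D^2}>\frac1{48D}\ge2\varepsilon.$$

The counting argument of Observation 2, applied to this family, gives $Q\ge\frac\ell4\log g-1$. $\square$

### 5.2 Arbitrary Test Outcomes

We now drop both faithfulness and the oracle. Let $I$ be *any* assignment of outcomes to triplets, for example the outcomes of $\chi^2$ tests on a data set. The accuracy of a network is the probability that it agrees with $I$ on a random triplet.

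**Theorem 5.** *Let $0<\varepsilon\le1/2$. For every $I$, the outcomes of $O(n\varepsilon^{-3}\log\frac1\varepsilon\log n)$ independent random triplets suffice to find, with probability at least $1-2^{-n}$, a Markov network whose accuracy is within $\varepsilon$ of the maximum over all Markov networks.*

*Proof.* Fix a maximal family $\mathcal N$ of graphs at pairwise distance greater than $\varepsilon/2$. Every graph is within $\varepsilon/2$ of a member. Theorem 3 and Observation 2, applied with $\varepsilon/4$, give $\log|\mathcal N|=O(\frac n\varepsilon\log\frac1\varepsilon\log n)$.

Draw $\lceil8\varepsilon^{-2}\ln(2^{n+1}|\mathcal N|)\rceil$ triplets. By Hoeffding's inequality, with probability at least $1-2^{-n}$ the empirical accuracy of every member is within $\varepsilon/4$ of its true accuracy. Return the empirically best member. $\square$

Thus, at any fixed resolution in accuracy, the $2^{\binom n2}$ Markov networks reduce to $2^{O(n\log n)}$ representatives.

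## 6. Conclusions and Future Research

A fixed accuracy of 99% or more costs $\Theta(n\log n)$ independence tests over the class of all Markov networks, while exact recovery and small Hamming distance cost $\Theta(n^2)$. The same order of tests suffices when the outcomes are not those of any network.

These results concern the number of tests. Like the accuracy measure itself, our algorithms use large conditioning sets. We have not optimized constants, and LANDMARK differs from REPAIR only when $n\ge q^{36}$. Observation 1 and Theorem 5 use exhaustive search.

Three questions remain open. Can the logarithmic gap between Theorems 3 and 4 be closed when $\varepsilon$ tends to zero? Can a network, rather than a predictor, be produced in polynomial time from $O(n\log n)$ tests? Does every network have a subgraph with $O(n/\varepsilon)$ edges and accuracy $1-\varepsilon$?

## Appendix A. Correctness of REPAIR

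**Lemma 3.** *From any $H\subseteq G$, REPAIR$(H,p_0)$ adds $O(n\log n/p_0)$ edges and performs $N+O(n\log^2n/p_0)$ tests in expectation. The final graph satisfies $\mathbb E\int_{p_0}^1\mathrm{err}_p(H)\,dp=O(\delta)$.*

*Proof.* Consider the levels $p_j=2^jp_0<1$, $j\ge0$. There are at most $\log(2/p_0)\le n$ of them. Put $k=\lceil20\log n\rceil$ and $t_j=p_j/k$. Call an iteration *exceptional* if, for some $j$, some $t_j$-tight pair is not joined in $H$ through $S_{p_j}$.

By (2), an iteration is exceptional with probability at most $n^3(3/4)^k\le n^{-5}$. There are $N\le n^4$ iterations, each adding fewer than $n$ edges. So the exceptional ones add at most one edge in expectation.

In any other iteration with $\tau>p_j$, we have $S\supseteq S_{p_j}$, so no cluster is $t_j$-broken. By the Forest theorem,

$$\mathbb E[\text{edges added in iterations with }\tau>p_j]\le88kn/p_j+1.\tag{3}$$

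The case $j=0$, together with Lemma 1, gives the bounds on edges and tests.

Give an iteration the *score* $\tau$ if it calls Connect, and $0$ otherwise. A scoring iteration adds an edge, and $\tau\le2p_j$ for the largest $j$ with $p_j<\tau$. By (3), the expected total score is at most

$$\sum_j2p_j(88kn/p_j+1)=O(n\log n\log(2/p_0)).$$

For a given pair and given weights, $H$ is wrong exactly at the levels in $[\tau_G,\tau_H)$. If this interval contains a level above $p_0$, then the iteration scores $\tau_H$, which is at least the length of the interval. So the expected score of an iteration starting from $H$ is at least $\int_{p_0}^1\mathrm{err}_p(H)\,dp$. This integral never increases as $H$ grows. Its expected final value is therefore at most the expected total score divided by $N$, which is $O(\delta)$. $\square$

Theorem 1 follows by taking $p_0=\delta$, since the levels below $\delta$ contribute at most $\delta$ to the error.

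## Appendix B. Correctness of LANDMARK

We analyze the seeded phase, then the sketches, and finally the predictor.

### B.1 The Seeded Phase

**Lemma 4.** *For any graph $H$ and any $p\ge t$, the expected number of $t$-broken clusters of a $p$-random set is at most $(2p^2n/t)(3/4)^{\lfloor p/t\rfloor-1}$.*

*Proof.* List the $t$-tight pairs as $e_1,e_2,\dots$, and let $H_i=H+e_1+\dots+e_i$. Adding all of them merges every broken cluster with another cluster. So the number of clusters falls by at least half the number of broken ones. The expected fall is $p^2\sum_i\varphi_p^{H_{i-1}}(e_i)$. By (2) and tightness,

$$\varphi_p^{H_{i-1}}(e_i)\le\varphi_t^{H_{i-1}}(e_i)\,(3/4)^{\lfloor p/t\rfloor-1}.$$

Finally, $t^2\sum_i\varphi_t^{H_{i-1}}(e_i)$ is the expected fall for a $t$-random set, which is at most $tn$. $\square$

Let $p\in B_d$. Call an ordered pair $(x,y)$ in $S$ *stranded* if $x$ and $y$ share a $G$-cluster but not an $H$-cluster, and the $H$-cluster of $x$ has at most $M_d$ vertices. Let $\alpha_p(H)$ be the expected number of stranded pairs in a $p$-random set, divided by $p^2n(n-1)$. It never increases as $H$ grows.

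**Lemma 5.** *The seeded phase performs $O(nq\log q\log n)$ tests in expectation, and afterwards $\mathbb E\int_\delta^{p_0}\alpha_p(H)\,dp=O(\delta)$.*

*Proof.* In band $d$ we have $d\delta<p\le2d\delta$ and $T_d\le2M_d/(d^2\delta^2t)$. An iteration tests at most $p^2n/M_d$ seeds in expectation, so a band tests at most $8n/t$. Since $1/t=O(q\log q)$ and $d^*\le\log n/\log q$, there are $O(nq\log n)$ seed tests in all.

In band $d$ we also have $\lfloor p/t\rfloor\ge100d\log q$, so $(3/4)^{\lfloor p/t\rfloor-1}\le\frac43q^{-41d}$. By Lemma 4, the expected number of $t$-broken clusters over the whole phase is at most

$$\sum_dT_d\cdot\frac{8d^2\delta^2n}{t}\cdot\frac43q^{-41d}=O\Big(\frac n{t^2}\sum_dq^{-5d}\Big)=O(n).$$

Each iteration is a round. By the Forest theorem, the phase therefore adds $O(n/t)$ edges in expectation. Lemma 1 now gives the bound on tests.

Consider an iteration that starts from $H$ and draws $y\in S$. Let $D$ be an $H$-cluster with $|D|\le M_d$ that lies in the $G$-cluster of $y$ but does not contain $y$. It contains a seed with probability at least $|D|/(2M_d)$, and in that case it is merged with the cluster of $y$. Each added edge merges only two clusters. So, given $p$, the expected number of added edges is at least

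$$\frac1n\cdot\frac{p^2n(n-1)\,\alpha_p(H)}{2M_d}\ge\frac{d^2\delta^2(n-1)}{2M_d}\,\alpha_p(H).$$

Average over $p\in B_d$, sum over the $T_d$ iterations, and use the monotonicity of $\alpha_p$. This shows that band $d$ adds at least $\frac{n-1}{2t\delta}\,\mathbb E\int_{B_d}\alpha_p(H)\,dp$ edges in expectation, where $H$ is now the final graph. Summing over $d$ and comparing with the upper bound $O(n/t)$ completes the proof. $\square$

### B.2 Proof of Lemma 2

We have $|J|\le q^{8d+8}+2$, so the sketch performs $O(q^{16d+16})=O(q^{32d})$ binary searches.

Let $f(S)$ be the indicator of $a\sim^G_Sb$, for $S\subseteq V\setminus\{a,b\}$, and write $\mu=\mu_{ab}$. Let $g_v(S)=f(S\cup\{v\})-f(S\setminus\{v\})\in\{0,1\}$, and let $I_v(p)$ be its mean on a $p$-random set. Differentiating $\mu$ gives Russo's formula $\mu'(p)=\sum_vI_v(p)$.

**(The set $J$ contains the influential variables.)** One repetition of step 1 selects $v$ with probability $\sigma_v=\int_0^1I_v(p)\,dp$, and $\sum_v\sigma_v\le1$. Put $\gamma=q^{-4d-4}$. There are $\gamma^{-2}$ repetitions, so $J$ contains every $v$ with $\sigma_v\ge\gamma$, except with probability at most $\gamma^{-1}e^{-1/\gamma}\le\delta$. This exception contributes at most $\delta^2$ to the integral over $B_d$. From now on, fix a $J$ for which it does not occur.

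Put $\eta=q^{-2d}$, $\rho=\eta/(4q^3)$ and $\Delta(p)=\mu(p+\rho)-\mu(p)$. Let $p\le1-\delta$ and $p\le r\le p+\rho$. If $g_v(S_p)=1$ and $g_v(S_r)=0$, then $f(S_p\setminus\{v\})=0$ and $f(S_r\setminus\{v\})=1$. The latter event is independent of $w_v$, and together with $w_v>r$ it implies $f(S_p)\ne f(S_r)$. Its probability is therefore at most $\Delta(p)/(1-r)\le2q\Delta(p)$.

Hence $I_v(p)\le I_v(r)+2q\Delta(p)$. Averaging over $r$ gives

$$I_v(p)\le\sigma_v/\rho+2q\Delta(p).$$

For $v\notin J$, the first term is at most $\gamma/\rho=4\eta/q\le\eta/2$. Since $\int_0^{1-\rho}\Delta\le\rho$, the second term is at most $\eta/2$ outside a set of levels of measure $4q\rho/\eta=\delta^2$. Those levels contribute at most another $\delta^2$. At every remaining level,

$$I_v(p)\le q^{-2d}\quad\text{for all }v\notin J.\tag{4}$$

**(Freezing the other variables costs little.)** This step is Friedgut's argument. Fix $p\in B_d$ satisfying (4). Cutting a path at its vertices in $J$ shows that the sketch returns

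$$f\big((S\cap J)\cup\{z\notin J:w'_z\le p\}\big),$$

which is $f$ with the coordinates outside $J$ resampled. In the $p$-biased Fourier expansion, its error probability is therefore

$$2\,\mathbb E\,\mathrm{Var}(f\mid S\cap J)=2\sum_{T\not\subseteq J}\hat f(T)^2.$$

For $v\notin T$ we have $\hat f(T\cup\{v\})^2=p(1-p)\,\hat g_v(T)^2$. Consequently $\sum_T|T|\hat f(T)^2=p(1-p)\mu'(p)$, and the sets with $|T|\ge d+1$ contribute at most $p\mu'(p)/(d+1)\le\delta\mu'(p)$ to the sum.

For the smaller sets we use hypercontractivity (O'Donnell, 2014, Chapter 10): if $h$ has degree at most $k$ and $\lambda=\min(p,1-p)$, then $\|h\|_4\le(\sqrt3\,\lambda^{-1/4})^k\|h\|_2$. Here $\lambda\ge1/q$. Let $h$ be the part of $g_v$ of degree at most $d-1$. Hölder's inequality gives $\|h\|_2^2=\langle h,g_v\rangle\le\|h\|_4\,I_v(p)^{3/4}$, and so

$$\|h\|_2^2\le(3\sqrt q)^{d-1}I_v(p)^{3/2}\le q^{d-1}I_v(p)^{3/2}.$$

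By (4), this is at most $\delta I_v(p)$ for $v\notin J$. Summing over $v\notin J$, the sets $T\not\subseteq J$ with $|T|\le d$ also contribute at most $\delta\mu'(p)$.

The error at level $p$ is thus at most $4\delta\mu'(p)$. Integrating over $B_d$ proves the lemma. $\square$

### B.3 The Predictor

We use the following theorem of Ailon et al. (2008). Given a graph $F$, repeatedly choose a uniformly random unassigned vertex and form a group from it and its unassigned neighbors. In expectation, the resulting partition disagrees with $F$ on at most three times as many pairs as the best partition does.

Let $\bar e(p)$ be the average of $e_{ab}(p)$ over all pairs, for the band containing $p$.

**Lemma 6.** *Fix $H\subseteq G$ and $p\in B_d$ with $d\le d^*$. The LANDMARK predictor $f$ satisfies $\mathbb E\,\mathrm{err}_p(f)\le4\bar e(p)+2\alpha_p(H)+4\delta$.*

*Proof.* Imagine that sketches have been built for all pairs, independently of the ranks and the pivot list. For a $p$-random $S$, let $F$ be the graph on $S$ formed by the pairs whose sketches predict dependence. Let $\mathcal C$ be the partition of $S$ into $G$-clusters. Apply step 4 of Algorithm 4 to all of $S$, and let $\mathcal P$ be the resulting partition, with unassigned vertices as singletons. On landmarks, $\mathcal P$ agrees with the groups that the predictor computes. We write $|\cdot\triangle\cdot|$ for the number of ordered pairs on which two relations disagree.

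**(The partition $\mathcal P$ is nearly correct.)** Fix $S$ and $F$. Let $z_i(v)$ be the number of unassigned $F$-neighbors of $v$ after $i$ list entries, or $0$ if $v$ is already assigned. This number is non-increasing in $i$. The next entry assigns $v$ with conditional probability at least $z_i(v)/n$. Since $v$ is assigned at most once, $\mathbb E\,z_{q^2}(v)\le n/q^2$.

Continuing the list forever would produce the partition of Ailon et al. Stopping adds disagreements with $F$ only on edges between unassigned vertices. Hence $\mathbb E|\mathcal P\triangle F|\le3|\mathcal C\triangle F|+|S|n\delta^2$, and so

$$\mathbb E|\mathcal P\triangle\mathcal C|\le4|\mathcal C\triangle F|+|S|n\delta^2.$$

Now average over $S$ and the sketches. The sketch of $(a,b)$ and the true outcome do not depend on whether $a,b\in S$, so $\mathbb E|\mathcal C\triangle F|=p^2n(n-1)\,\bar e(p)$. Since $p\ge\delta$,

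$$\frac{\mathbb E|\mathcal P\triangle\mathcal C|}{p^2n(n-1)}\le4\bar e(p)+2\delta.\tag{5}$$

**(Passing to representatives preserves the error.)** Step 1 of the predictor is never wrong. Let $D,D'$ be distinct $H$-clusters. Given $S$ and $\mathcal P$, their vertices of least rank form a uniform pair in $D\times D'$. So the expected number of $(x,y)\in D\times D'$ for which $\mathcal P$ is wrong about $(a(x),a(y))$ equals the number of pairs in $D\times D'$ about which $\mathcal P$ is wrong. The true outcome for $(x,y)$ is that for $(a(x),a(y))$, because $H\subseteq G$. Thus (5) bounds the contribution of step 5 to (1).

Step 3 is wrong only if $x$ and $y$ share a $G$-cluster and one of their two $H$-clusters contains no landmark. If that cluster has at most $M_d$ vertices, then $(x,y)$ or $(y,x)$ is stranded. A larger cluster contains no landmark with probability at most $\exp(-q^{-34d}M_d)\le\delta$. So step 3 contributes at most $2\alpha_p(H)+2\delta$. $\square$

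*Proof of Theorem 3.* We first bound the error. Since $\int_0^1\mu'_{ab}\le1$ and there are fewer than $q$ bands, Lemma 2 gives $\int_\delta^{p_0}\bar e(p)\,dp\le6\delta$. By Lemmas 5 and 6, the levels in $(\delta,p_0]$ contribute $O(\delta)$ to the expected error. Above $p_0$ the predictor follows $H$. Those levels contribute $O(\delta)$ by Lemma 3 if $d^*<q-2$, and have total measure $\delta$ otherwise. The levels below $\delta$ contribute at most $\delta$.

We now count the expected number of tests in each phase.

- The seeded phase performs $O(nq\log q\log n)$ tests, by Lemma 5.
- The repair phase runs only if $d^*<q-2$. In that case $q^{36(d^*+1)}>n$, so $p_0>\delta\log n/(36\log q)$. Lemma 3 then gives $O(nq\log q\log n)$ tests.
- In band $d$, the sketch phase builds at most $q^2(q^{-34d}n+q^2)$ sketches in expectation, each costing $O(q^{32d}\log n)$ tests. Since $q^{36d}\le n$, this is $O(n\log n)$ per band and $O(nq\log n)$ in total.

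All loop counts are polynomial in $n$, because $q\le n$ and $M_d\le n$. Taking $q=\lceil C/\varepsilon\rceil$ as in Section 3.1 completes the proof. $\square$
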